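\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\av}[1]{\left\langle#1\right\rangle}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{The Price of Tempering: Sharp Log-Squared Regret for the Exact Changepoint-Aware Posterior at Fixed Temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Bayesian learner can respond to a shift by tempering its posterior, that is, by multiplying the precision by a fixed factor $\beta^2<1$. The ARCADE framework of Yadav et al.\ lets independent latent indicators decide when to temper, tracks their histories with a beam, and states a regret bound logarithmic in the horizon $T$. We determine what the exact posterior of this model achieves when the changepoint probability is tuned optimally. We consider linear regression with Gaussian noise of variance $\sigma^2$, bounded deterministic features that are exciting on windows of fixed length, and $\kappa\ge1$ fixed shifts at fixed fractions of the horizon. On \emph{every} such instance and for every fixed $\beta$, the best squared-loss regret is
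\[
(1+o(1))\,\frac{\kappa\sigma^2\log^2T}{2\log(1/\beta)}.
\]
The leading term depends neither on the dimensions nor on the sizes of the shifts. It is attained at changepoint probability $1/T$. There the posterior explains each shift by order $\log T$ changepoints that \emph{precede} it, at lags spread uniformly on a logarithmic scale. A horizon-dependent prior that tempers in bursts gives $O(\log T)$ regret on the same instances, with the same update and temperature. All results concern exact inference, without pruning.
\end{abstract}

\section{Introduction}

A robot that drops a payload must discard part of what it has learned about its dynamics. Bayesian changepoint methods leave this decision to inference. At each step a latent indicator says whether the regime has changed, and predictions are averaged over the histories of these indicators. In the classical version a changepoint resets the parameters to their prior~\cite{adams,fearnhead}. A gentler version keeps the posterior mean and multiplies the precision by a constant~\cite{li}.

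Yadav, Das, Song, Kaski and Pan~\cite{arcade} build their ARCADE controller on the gentler version. They adapt a linear decoder on $\ell$ frozen features, temper it by $\beta^2$ with prior probability $\pi$ per step, and retain $K$ histories. Their Theorem~II.4 states regret $O(\log T+\kappa\ell\log T)$ under $\kappa$ shifts. Its proof charges $O(\log K)$ for the beam and treats each stationary segment as a fresh learning problem. However, one tempering keeps the fraction $\beta^2$ of the old information, and their experiments use $\beta=0.9$ and $\beta=0.997$. A segment therefore does not start afresh.

Two natural ways to improve the method are to widen the beam and to tune $\pi$. We take both to their limit. We keep all histories with their exact posterior weights, and we let $\pi$ depend on the horizon and even on the instance. For fixed $\beta$, Gaussian noise, uniformly exciting deterministic features and fixed, well-separated shifts, the regret is still of order $\log^2T$. We find its leading constant.

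The extra logarithm arises as follows. Forgetting $T$ observations takes about $\log T/\log(1/\beta^2)$ temperings. The prior must make temperings rare, or the learner keeps forgetting while nothing changes. Since the indicators are independent, every tempering is charged separately, and the cheapest arrangement costs order $\log^2T$ nats. The learner predicts with the old decoder until the data have supplied that much evidence.

Under assumptions (A1)--(A2) below, and for the exact posterior at fixed $\beta$, this paper contributes:
\begin{itemize}
\item A lower bound that holds on every instance and for every $\pi$, and an upper bound with the same leading constant.
\item The dependence on $\pi=T^{-r}$. The regret is $T^{1-r+o(1)}$ for $0<r<1$, and asymptotically $2r-1$ times the optimum for $r\ge1$.
\item A description of the inferred changepoints at $\pi=1/T$, which form a cascade before each true shift.
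\item A prior on the same histories with $O(\log T)$ regret, which shows that the tempered update is not itself the obstruction.
\end{itemize}

\subsection{Related Works}
For mixtures over \emph{resets}, a logarithmic cost per change is classical in universal coding~\cite{willems,shamir}, with a matching lower bound due to Merhav~\cite{merhav}. Gafni, Iyengar and Zeevi~\cite{gafni} prove nearly matching logarithmic bounds for tracking a mean under squared loss. Upper bounds of order $\log^2T$ per change occur when only logarithmically many restarted learners are kept~\cite{hazan,gyorgy}. In that work the second logarithm pays for computation, and the full mixture avoids it. Here it is incurred by the full mixture.

Tempering as a form of forgetting is long established~\cite{kulhavy}. The model with independent binary indicators and beam search is due to Li, Boyd, Smyth and Mandt~\cite{li}; see~\cite{bone} for related schemes. Guarantees for discounted least squares~\cite{jacobsen,wang} are stated through path length and combine constant discount factors. Other recent work studies how to approximate a posterior over histories~\cite{bagel,duran}. We know of no earlier determination of the regret of the exact tempering posterior. The general lower bounds of~\cite{merhav,gafni} are smaller than ours by a factor of order $\log T$.

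Several ingredients are borrowed. Under the prior, the effective sample size is an additive-increase multiplicative-decrease process~\cite{dumas}. Its log-squared left tail is a known phenomenon, related to Poissonian exponential functionals~\cite{bertoin} and Mahler's partition problem~\cite{debruijn}. Lemma~\ref{lem:prior} is an elementary version of it. We also use fractional powers of the likelihood to prove posterior concentration~\cite{zhang}, and a change of measure of the kind used in quickest detection~\cite{lai}. Priors that favor clustered switches appear in~\cite{koolen}.

\section{Methodology}

\subsection{Setting}
At step $k=1,\dots,T$ the learner sees a feature $z_k\in\mathbb R^\ell$, makes a prediction, and observes the residual
\[
\delta_k=\theta_kz_k+\epsilon_k\in\mathbb R^d,\qquad \epsilon_k\sim\mathcal N(0,\sigma^2I)\ \text{independently},
\]
where $\sigma>0$ is known. We assume the following throughout.
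\begin{itemize}
\item[(A1)] The features are deterministic and $\norm{z_k}\le R$. For some $W\ge1$ and $\alpha>0$, we have $\sum_{k=s+1}^{s+W}z_kz_k^\top\succeq\alpha I$ for all $s\ge0$.
\item[(A2)] There are $\kappa\ge1$ and $0=\varrho_0<\dots<\varrho_{\kappa+1}=1$ such that, with $n_i=\lfloor\varrho_iT\rfloor$, we have $\theta_k=\theta^{(i)}$ for $n_i<k\le n_{i+1}$. Each shift $\Delta_i=\theta^{(i)}-\theta^{(i-1)}$ is nonzero.
\end{itemize}
Assumption (A1) bounds the sliding-window Gramian that is monitored in the flight experiments of~\cite{arcade}. All the constants above are fixed as $T\to\infty$. So are the temperature $\beta\in(0,1)$, the prior mean $\mu_0$ and the prior variance $\tau^2$. The changepoint probability $\pi$ may vary. We write
\[
L=\log T,\qquad \lambda=\log(1/\pi),\qquad a=\log(1/\beta^2).
\]

\subsection{Online Adaptation}

\paragraph{Bayesian Formulation}
A \emph{path} is a sequence $h=(c_1,\dots,c_T)\in\{0,1\}^T$. Under the prior $Q$ its entries are independent Bernoulli$(\pi)$. Let $N(s,t)$ count the $k\in(s,t]$ with $c_k=1$, and put $\gamma_k=\beta^{2c_k}$. Starting from $\mu_0$ and $P_0=\sigma^2\tau^{-2}I$, each path runs the tempered update
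\begin{equation}\label{eq:update}
P_k=\gamma_kP_{k-1}+z_kz_k^\top,\qquad
\mu_kP_k=\gamma_k\mu_{k-1}P_{k-1}+\delta_kz_k^\top .
\end{equation}
Its predictive density $f_k$ for $\delta_k$ is $\mathcal N(\mu_{k-1}z_k,\sigma^2v_kI)$, where $v_k=1+z_k^\top(\gamma_kP_{k-1})^{-1}z_k$. The exact posterior at time $t$ gives $h$ a weight proportional to $Q(h)\prod_{k\le t}f_k(\delta_k)$. This is the joint probability by which Appendix~A of~\cite{arcade} defines the score. We denote averages under this posterior by $\av{\cdot}_t$. The prediction and the regret are
\[
\hat\delta_k=\av{\mu_{k-1}}_{k-1}z_k,\qquad
\Reg_T(\pi)=\sum_{k=1}^T\E\norm{\hat\delta_k-\theta_kz_k}^2 .
\]
The expected regret against the best piecewise-constant decoder in hindsight, as used in~\cite{arcade}, exceeds $\Reg_T(\pi)$ by $O(\log T)$ (Appendix~\ref{app:comparator}).

\paragraph{Memory}
Define the \emph{memory} of a path by $p_0=1$ and $p_k=\gamma_kp_{k-1}+1$. Under (A1), $P_k$ is comparable to $p_kI$, so a path can follow a shift quickly only if its memory is short.

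\smallskip
\textit{How much prior mass is available for paths with a short memory?}

\begin{lemma}[Prior Cost of a Short Memory]\label{lem:prior}
Let $\bar p\ge1$, and let $w$ be an integer with $2\bar p\le w\le\min\{t,1/\pi\}$. Put
\[
y=\log\frac{w}{2\bar p},\qquad \Psi(w,\bar p)=\frac{y^2}{2a}+\frac ya\log\frac1{\pi w}.
\]
There is an event $A$, determined by $c_{t-w+1},\dots,c_t$, such that $\{p_t\le\bar p\}\subseteq A$ and $Q(A)\le e^{-\Psi(w,\bar p)}$.
\end{lemma}

For $\pi=1/T$ and polylogarithmic $\bar p$ the cost is about $L^2/(2a)$. The next lemma turns this cost into a delay. For $\pi\le T^{-1/2}$, set
\[
w_T=\Big\lfloor\frac{T}{L^4(1+\pi T)}\Big\rfloor,\qquad \Psi_T=\Psi(w_T,L^4),\qquad
\mathcal E_i(t)=\frac1{\sigma^2}\sum_{k=n_i+1}^t\norm{\Delta_iz_k}^2 .
\]

\begin{lemma}[Adaptation Delay]\label{lem:delay}
Fix $C_0$. Let $\pi\le T^{-1/2}$, and suppose that $i=1$ or $\lambda\le C_0L$. Let $n_i\le t\le n_i+C_0L^2$ satisfy $\mathcal E_i(t)\le2\Psi_T-L^{7/4}$. With probability $1-O(T^{-3})$, all but $O(T^{-3})$ of the posterior mass at time $t$ lies on paths with
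\[
p_t>L^4\qquad\text{and}\qquad\norm{\mu_t-\theta^{(i-1)}}=O(1/L).
\]
\end{lemma}

The learner thus keeps the old decoder until it has accumulated a squared error of about $2\sigma^2\Psi_T$. This quantity falls when $\pi$ grows.

\smallskip
\textit{Can a larger changepoint probability remove the delay at an acceptable price?}

\begin{lemma}[Cost of Frequent Tempering]\label{lem:stationary}
Fix $\eta\in(0,1)$. Uniformly over $\pi\in[T^{-1+\eta},1)$, the steps before the first shift contribute at least $\pi T^{1-o(1)}$ to $\Reg_T(\pi)$.
\end{lemma}

The difficulty in this lemma is that $\hat\delta_k$ averages exponentially many estimates, whose errors could cancel. The proof finds noise patterns of probability $T^{-o(1)}$ under which nearly all the posterior mass errs in one direction.

\paragraph{Adaptive Regret under Nonstationarity}
The two lemmas give a lower bound for every $\pi$. Our main result states that it is attained.

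\begin{theorem}[Sharp Regret of the Exact Posterior]\label{thm:main}
Assume (A1)--(A2) and fix $\beta\in(0,1)$.
\begin{itemize}
\item[(i)] The optimally tuned regret is
\[
\inf_{0<\pi<1}\Reg_T(\pi)=(1+o(1))\,\frac{\kappa\sigma^2\log^2T}{2\log(1/\beta)} .
\]
\item[(ii)] For fixed $r\ge1$, we have $\Reg_T(T^{-r})=(2r-1)\kappa\sigma^2L^2/a+O(L^{7/4}\log L)$.
\item[(iii)] For fixed $\eta\in(0,1)$, we have $\Reg_T(\pi)=\pi T^{1+o(1)}$ uniformly over $\pi\in[T^{-1+\eta},1)$.
\end{itemize}
\end{theorem}

The lower bound needs no adversarial construction, since it holds on each instance. A larger shift is detected sooner but costs more per step, and the two effects cancel in the leading term. The coefficient $1/a$ is about $4.7$ for $\beta=0.9$ and about $166$ for $\beta=0.997$.

\begin{remark}
Let $\tilde\delta_k$ be any predictor with regret $o(L^2)$ on the given instance. By (i) and the triangle inequality, $\sum_k\E\norm{\tilde\delta_k-\hat\delta_k}^2\ge(1-o(1))\kappa\sigma^2L^2/a$ for every $\pi$. Hence no beam or merging scheme can have logarithmic regret and also reproduce the exact predictions to total squared error $o(L^2)$.
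\end{remark}

\paragraph{Inferred Changepoints}
The indicators are commonly read as detections of shifts.

\smallskip
\textit{Where does the posterior place them once all the data have been seen?}

\begin{theorem}[Cascade Before Each Shift]\label{thm:cascade}
Assume (A1)--(A2) and let $\pi=1/T$. Fix $1\le i\le\kappa$, $u\in(0,1)$ and $\eta>0$. The posterior probability at time $T$ of the event
\[
\big|N(n_i-T^u,n_i)-uL/a\big|\le\eta L,\qquad N(n_i,n_i+T^u)\le\eta L
\]
tends to one in probability.
\end{theorem}

In hindsight, the posterior holds that forgetting began long before the shift. A tempering at memory $p$ can be placed at any of about $p$ earlier times with a similar effect. This freedom halves the cost $L^2/a$ of putting all the temperings next to the shift.

\section{Logarithmic Regret with a Burst Prior}
The analysis suggests a repair: charge once for all the temperings that a shift requires. Let $J=\lceil L/a\rceil$, and let the \emph{triggers} $\chi_1,\dots,\chi_T$ be independent Bernoulli$(T^{-r})$. The \emph{burst prior} sets $c_k=1$ exactly when $\chi_j=1$ for some $j\in(k-J,k]$. The update~\eqref{eq:update} and the temperature are unchanged.

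\begin{theorem}[Regret under the Burst Prior]\label{thm:burst}
Assume (A1)--(A2). There is $r_0$, depending only on the fixed problem constants, such that for each fixed $r\ge r_0$ the exact posterior under the burst prior has regret $O(\log T)$.
\end{theorem}

This is the order of the minimax rate for a fixed number of shifts~\cite{gafni}. Tempered posteriors can therefore support the rate stated in~\cite{arcade}, provided they are weighted differently.

\section{Conclusion}
Under (A1)--(A2), exact inference with independent indicators and a fixed temperature has optimal regret asymptotic to $\kappa\sigma^2\log^2T/(2\log(1/\beta))$. The constant is set by the prior probability of a geometric cascade of temperings, and at $\pi=1/T$ the posterior concentrates on such cascades. No choice of $\pi$ gives a logarithmic rate, whereas grouping the temperings into bursts does.

\section{Limitations}
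First, we do not analyze a beam of fixed width, so the lower bound is not a counterexample to a statement about fixed $K$. Second, Algorithm~1 of~\cite{arcade} replaces the prior factor in the score by a one-step posterior probability. We study the Bayesian score defined in their appendix and do not treat this variant. Third, the features are exogenous, which excludes closed-loop effects, and the outputs share one noise variance. Finally, the results are asymptotic at fixed $\beta$ and fixed shifts. For $\beta$ near one, or for small shifts, the leading term may dominate only at very long horizons. We report no experiments.

\appendices
\section{Proofs}

\subsection{Notation and Auxiliary Lemmas}
Rescale so that $\sigma=1$. Matrix norms are Frobenius norms, and $T$ is large. The constants $C,c>0$ may change from line to line. They depend on the fixed quantities, but never on $T$, $\pi$, the time or the path. \emph{With high probability} (w.h.p.) means with probability $1-O(T^{-3})$. \emph{Almost all paths at time $t$} means all but $O(T^{-3})$ of the mass of $\av{\cdot}_t$.

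Let $\varphi$ be the standard normal density on $\mathbb R^d$, and put
\[
M(s,t)=\prod_{k=s+1}^t\frac{f_k(\delta_k)}{\varphi(\epsilon_k)},\qquad Z(s,t)=\av{M(s,t)}_s .
\]
Then $\av{F}_t=\av{FM(s,t)}_s/Z(s,t)$. Under $\av{\cdot}_s$ the indicators after $s$ keep their prior law and are independent of the earlier ones. For each path, $M(s,t)$ has conditional mean one given $\delta_{1:s}$. So if $A$ is determined by $c_{s+1},\dots,c_t$, Markov's inequality gives
\begin{equation}\label{eq:markov}
\av{\one_A}_t\le e^x\,Q(A)/Z(s,t)\qquad\text{with probability at least }1-e^{-x}.
\end{equation}

Let $\omega_{k,t}=e^{-aN(k,t)}$, so that $p_t=\sum_{k=0}^t\omega_{k,t}\ge\omega_{s,t}p_s$ for $s\le t$. Split $\mu_t=\vartheta_t+\xi_t$, where $\vartheta_t$ is the output of~\eqref{eq:update} on the noiseless data $\theta_kz_k$, and $\xi_tP_t=\sum_{k=1}^t\omega_{k,t}\epsilon_kz_k^\top$. Define
\[
\iota_k=(\theta_k-\vartheta_{k-1})z_k,\quad B(s,t)=\sum_{k=s+1}^t\frac{\norm{\iota_k}^2}{v_k},\quad
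S_{t,j}=\sum_{k=t-j+1}^t\epsilon_kz_k^\top,\quad G_t=\max_{1\le j\le t}\frac{\norm{S_{t,j}}^2}{j},
\]
with $G_0=0$. Summation by parts gives
\begin{equation}\label{eq:abel}
\xi_tP_t=\sum_{j=1}^t\nu_jS_{t,j},\qquad \nu_j\ge0,\qquad\sum_j\nu_j=1,\qquad\sum_jj\nu_j=p_t-\omega_{0,t},
\end{equation}
where $\nu_j=\omega_{t-j+1,t}-\omega_{t-j,t}$ for $j<t$ and $\nu_t=\omega_{1,t}$.

\begin{lemma}\label{lem:path}
The following hold for every path and every decoder sequence, with constants that depend on neither.
\begin{itemize}
\item[(a)] $cp_tI\preceq P_t\preceq Cp_tI$ and $1\le v_{t+1}\le1+C/p_t$.
\item[(b)] For $s\le t$ and any $\theta$,
\[
p_t\norm{\vartheta_t-\theta}\le C\Big(\omega_{s,t}p_s\norm{\vartheta_s-\theta}+\sum_{k=s+1}^t\omega_{k,t}\norm{\theta_k-\theta}\Big).
\]
\item[(c)] If $\theta_k=\theta$ on $(s,t]$ and $t-s\ge W$, then $(t-s)\norm{\vartheta_t-\theta}^2\le CB(s,t)$.
\item[(d)] $\norm{\xi_t}^2\le CG_t/p_t$, and $\Pr(G_t>Cx)\le e^{-x}$ for $x\ge\log L$.
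\end{itemize}
\end{lemma}

\begin{proof}
(a) Cut $\{0,\dots,t\}$ from the right into blocks of $W$ positive indices and one remaining block, which contains $0$. Within a block the weights $\omega_{k,t}$ differ by a factor of at most $e^{aW}$. The unweighted sum of the matrices $z_kz_k^\top$ over a block, with $P_0$ at index $0$, lies between $cI$ and $CI$. Sum over the blocks. The bound on $v_{t+1}$ follows.

(b) Apply (a) to the identity
\[
(\vartheta_t-\theta)P_t=\omega_{s,t}(\vartheta_s-\theta)P_s+\sum_{k=s+1}^t\omega_{k,t}(\theta_k-\theta)z_kz_k^\top .
\]

(c) We have $\vartheta_k-\vartheta_{k-1}=\iota_kz_k^\top P_k^{-1}$, which has norm at most $C\norm{\iota_k}$. For $k$ in a block $(j,j+W]\subseteq(s,t]$, write $(\theta-\vartheta_j)z_k=\iota_k+(\vartheta_{k-1}-\vartheta_j)z_k$. Then (A1) gives $\norm{\vartheta_j-\theta}^2\le CB(j,j+W)$. By (b), $\norm{\vartheta_t-\theta}\le C\norm{\vartheta_j-\theta}$. Sum over $\lfloor(t-s)/W\rfloor$ disjoint blocks.

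(d) By~\eqref{eq:abel} and Jensen's inequality, $\norm{\xi_tP_t}\le\sqrt{G_t}\sum_j\nu_j\sqrt j\le\sqrt{G_tp_t}$. Now use (a). If $G_t>Cx$, then $\max_{j\le\min\{2^i,t\}}\norm{S_{t,j}}^2>Cx2^{i-1}$ for one of $O(L)$ integers $i$. Apply L\'evy's maximal inequality to each entry. For large $C$ the total probability is at most $O(L)e^{-3x}\le e^{-x}$.
\end{proof}

Under (A2), part (b) gives $\norm{\vartheta_t}\le C$ for all $t$, and
\begin{equation}\label{eq:first}
\norm{\vartheta_t-\theta^{(0)}}\le C\omega_{0,t}/p_t\qquad(t\le n_1).
\end{equation}
By (d), $G=\max_tG_t$ is $O(L)$ w.h.p.\ and in expectation.

Suppose that $\theta_k=\theta$ on $(s,t]$, and put $U_k=\operatorname{tr}[(\mu_k-\theta)P_k(\mu_k-\theta)^\top]$. For $s<k\le t$, completing the square and the matrix determinant lemma give
\begin{equation}\label{eq:square}
\gamma_kU_{k-1}+\norm{\epsilon_k}^2=U_k+\frac{\norm{\delta_k-\mu_{k-1}z_k}^2}{v_k},\qquad v_k=\frac{\det P_k}{\det(\gamma_kP_{k-1})}.
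\end{equation}
Thus $-2\log(f_k(\delta_k)/\varphi(\epsilon_k))=d\log v_k+\gamma_kU_{k-1}-U_k$. Telescoping yields
\begin{equation}\label{eq:evidence}
\log M(s,t)\ge-\tfrac12d\ell a\,N(s,t)-\tfrac12U_s-CL .
\end{equation}

\begin{lemma}\label{lem:global}
For $\pi\le1/2$ and all $t\le T$,
\[
-\log Z(0,t)\le\kappa\,\frac{L(2\lambda-L)}{2a}+C(\pi T+L+\lambda+G).
\]
\end{lemma}

\begin{proof}
Let $l_*=2/(e^a-1)$. Let $J$ be the largest integer with $l_*e^{aJ}\le\min_i(n_i-n_{i-1})$, so that $J=L/a+O(1)$. For $1\le i\le\kappa$ and $0\le j<J$, consider the window of times $n_i-l$ with $l_*e^{aj}\le l<l_*e^{a(j+1)}$. The windows are disjoint, and the $j$th has between $e^{aj}$ and $Ce^{aj}$ elements.

Take the paths with exactly one tempering in each window and none elsewhere. Their prior mass is at least
\[
(1-\pi)^T\prod_{j<J}(\pi e^{aj})^\kappa\ge\exp\Big(-\kappa\,\frac{L(2\lambda-L)}{2a}-C(\pi T+L+\lambda)\Big).
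\]
On such a path, $\omega_{k,n_i}\le e^{-aj}$ for $k$ in the $j$th window before $n_i$, and $\omega_{k,n_i}\le e^{-aJ}$ for $k$ earlier than all these windows. Hence $p_{n_i}\le C+CJ+(T+1)e^{-aJ}\le CL$. By Lemma~\ref{lem:path}, the quantity $U_{n_i}$, computed with $\theta=\theta^{(i)}$, is at most $C(L+G)$. Applying~\eqref{eq:evidence} on each segment gives $\log M(0,t)\ge-C(L+G)$.
\end{proof}

\begin{lemma}\label{lem:concentration}
Let $\pi\le1/2$ and $\lambda=O(L)$. For each $t$, w.h.p.\ almost all paths at time $t$ satisfy $B(0,t)\le CL^3(1+\pi T)$.
\end{lemma}

\begin{proof}
Fix a path. The update~\eqref{eq:update} is the Kalman filter for a decoder whose rows make Gaussian steps of covariance $(\gamma_k^{-1}-1)P_{k-1}^{-1}$ and are observed in unit noise. So $\prod_{k\le t}f_k$ is a Gaussian density with some covariance $\Sigma\succeq I$. Let $\mathbf u$ be the true mean of the data minus the mean of this density. Evaluating the density at the noiseless data shows that $\mathbf u^\top\Sigma^{-1}\mathbf u=B(0,t)$.

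Put $\eta=1/(2+\lambda)$ and $\Sigma_\eta=\eta\Sigma+(1-\eta)I\preceq\Sigma$. A Gaussian integral and the concavity of $\log\det$ give
\[
\E\,M(0,t)^{1-\eta}=\frac{(\det\Sigma)^{\eta/2}}{(\det\Sigma_\eta)^{1/2}}\exp\Big(-\frac{\eta(1-\eta)}2\mathbf u^\top\Sigma_\eta^{-1}\mathbf u\Big)\le e^{-\eta B(0,t)/4}.
\]
By Lemma~\ref{lem:global}, w.h.p.\ $Z(0,t)\ge e^{-\Lambda}$ with $\Lambda=C(L^2+\pi T)$. On this event a prefix $h\in\{0,1\}^t$ has posterior weight at most
\[
\min\{1,e^\Lambda Q(h)M(0,t)\}\le e^\Lambda\big(Q(h)M(0,t)\big)^{1-\eta}.
\]
Also $\sum_hQ(h)^{1-\eta}\le(1+\pi^{1-\eta})^T\le e^{3\pi T}$. The expected posterior mass of $\{B(0,t)>B\}$ on the event is therefore at most $\exp(\Lambda+3\pi T-\eta B/4)$. This is below $T^{-6}$ for $B=CL^3(1+\pi T)$ with $C$ large. Markov's inequality completes the proof.
\end{proof}

The next lemma transfers Lemma~\ref{lem:prior} from the prior to the posterior.

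\begin{lemma}\label{lem:local}
Let $w,\bar p,t$ be as in Lemma~\ref{lem:prior}. Let $s=t-w$, $0\le m<w$ and $x\ge\log(wL)$. Suppose that $\theta_k=\theta$ on $(s,t-m]$ and $\theta_k=\theta+\Delta$ on $(t-m,t]$, and put $\mathcal E=\sum_{k=t-m+1}^t\norm{\Delta z_k}^2$. Outside an event of probability $3e^{-x}$, the following implication holds. If at least half of the posterior mass at time $s$ satisfies
\begin{equation}\label{eq:settled}
\min\{p_s,w\}\,\norm{\vartheta_s-\theta}^2\le x,
\end{equation}
then
\[
\log\av{\one\{p_t\le\bar p\}}_t\le-\Psi(w,\bar p)+\tfrac12\mathcal E+C(x+\sqrt{mx}).
\]
If $s<n_1$, every path satisfies~\eqref{eq:settled}.
\end{lemma}

\begin{proof}
The last claim follows from~\eqref{eq:first}. For the rest, Lemma~\ref{lem:prior}, inequality~\eqref{eq:markov} and Lemma~\ref{lem:path}(d) reduce the task to proving that
\[
\log Z(s,t)\ge-\tfrac12\mathcal E-C(x+\sqrt{mx})\qquad\text{when }G_s,G_t\le Cx .
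\]
Consider the paths that satisfy~\eqref{eq:settled} and have $N(s,t)=0$. Since $2\le w\le1/\pi$, their mass under $\av{\cdot}_s$ is at least $\frac12(1-\pi)^w\ge\frac18$. Each of them has $\min\{p_s,w\}\norm{\mu_s-\theta}^2\le Cx$ and
\[
M(s,t)=\int\prod_{k=s+1}^t\frac{\varphi(\delta_k-\theta'z_k)}{\varphi(\epsilon_k)}\,\Pi(d\theta'),
\]
where $\Pi$ is Gaussian with mean $\mu_s$ and independent rows of covariance $P_s^{-1}$.

Let $\rho=C_1\sqrt{x/w}$ with $C_1$ large. We claim that the ball $\norm{\theta'-\theta}\le\rho$ has $\Pi$-mass at least $e^{-Cx}$. If $p_s\ge w$, then $\int\norm{\theta'-\theta}^2d\Pi\le Cx/w$, so the mass is at least $1/2$. If $p_s<w$, the density on the ball is at least $e^{-Cx}$, and its volume is at least $cw^{-d\ell/2}\ge e^{-Cx}$.

On this ball the logarithm of the integrand is
\[
\sum_k\epsilon_k^\top(\theta'-\theta_k)z_k-\frac12\sum_k\norm{(\theta'-\theta_k)z_k}^2
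\ge-\rho\sqrt{wG_t}-C\sqrt{mG_t}-\tfrac12\mathcal E-Cm\rho-Cw\rho^2 .
\]
Since $m\le w$, the right side is at least $-\frac12\mathcal E-C(x+\sqrt{mx})$.
\end{proof}

Finally we relate the squared loss to the evidence. At step $k$, put
\[
\zeta=(\mu_{k-1}-\theta_k)z_k,\qquad\bar\zeta_k=\av{\zeta}_{k-1},\qquad D_k=\mathrm{KL}\big(\mathcal N(\theta_kz_k,I)\,\|\,\av{f_k}_{k-1}\big)\ge0 .
\]
Then $\Reg_T=\sum_k\E\norm{\bar\zeta_k}^2$, and the chain rule gives $\sum_k\E D_k=-\E\log Z(0,T)$. Apply the Donsker--Varadhan inequality $\mathrm{KL}(P\|P')\ge\E_PF-\log\E_{P'}e^F$ to $F(\delta)=-\mathbf y^\top(\delta-\theta_kz_k)$. For every $\mathbf y\in\mathbb R^d$ it gives
\begin{equation}\label{eq:dv}
D_k\ge-\log\av{\exp\big(-\mathbf y^\top\zeta+\tfrac12v_k\norm{\mathbf y}^2\big)}_{k-1}.
\end{equation}

\begin{lemma}\label{lem:convert}
The following hold for any prior on paths.
\begin{itemize}
\item[(a)] $\E\norm{\bar\zeta_k}^4\le C$. Hence an event of probability $q$ contributes at most $C\sqrt q$ to $\E\norm{\bar\zeta_k}^2$.
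\item[(b)] $\norm{\bar\zeta_k}^2\le C(1+G_{k-1})D_k$.
\item[(c)] If w.h.p.\ almost all paths at time $k-1$ have $p_{k-1}>L$, then $\E\norm{\bar\zeta_k}^2\le C\,\E D_k+O(T^{-3/2})$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) By~\eqref{eq:abel}, every path has $\norm{\xi_t}\le C\max_j\norm{S_{t,j}}/j$. The fourth moment of this maximum is at most $\sum_j\E\norm{S_{t,j}}^4/j^4\le C$.

(b) Every path has $\norm{\zeta}^2,v_k\le\rho^2$, where $\rho^2=C(1+G_{k-1})$. By Hoeffding's lemma the average in~\eqref{eq:dv} is at most $\exp(-\mathbf y^\top\bar\zeta_k+\rho^2\norm{\mathbf y}^2)$. Take $\mathbf y=\bar\zeta_k/(2\rho^2)$.

(c) Work on the assumed event and on $G\le CL$. Paths with $p_{k-1}>L$ have $\norm\zeta\le C$, and the others have $\norm\zeta\le C\sqrt L$. Let $\zeta'$ be the posterior mean of $\zeta$ conditional on $p_{k-1}>L$. Then $\bar\zeta_k=\zeta'+O(T^{-2})$. Apply the argument of (b) to this conditional law, with $\rho$ constant. The average in~\eqref{eq:dv} is then at most $\exp(-c\norm{\zeta'}^2)+O(T^{-3})e^{C\sqrt L}$. So $D_k\ge c\norm{\zeta'}^2-O(T^{-2})$. Part (a) handles the complementary event.
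\end{proof}

\subsection{Proof of Lemma~\ref{lem:prior}}
\begin{proof}
For $l\le t$ we have $p_t\ge l\,e^{-aN(t-l,t)}$. Let $J=\lfloor y/a\rfloor+1$. For $0\le j<J$, put $l_j=\lfloor\bar pe^{aj}\rfloor+1\le2\bar pe^{aj}\le w$. Then $p_t\le\bar p$ implies the event
\[
A=\{N(t-l_j,t)\ge j+1\ \text{for all }0\le j<J\}.
\]
On $A$ there are distinct tempering times $k_0,\dots,k_{J-1}$ with $k_j\in(t-l_j,t]$. A union bound over these times gives
\begin{equation}\label{eq:union}
Q(A)\le\prod_{j<J}2\pi\bar pe^{aj}=(\pi w)^J\exp\Big(-\sum_{j<J}(y-aj)\Big)\le e^{-\Psi(w,\bar p)}.
\end{equation}
The last step uses $\pi w\le1$, $J\ge y/a$ and $\sum_{j<J}(y-aj)\ge\int_0^{y/a}(y-as)\,ds=y^2/(2a)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:delay}}
\begin{proof}
Use Lemma~\ref{lem:local} with $w=w_T$, $\bar p=L^4$, $m=t-n_i$, $x=3L$ and $\theta=\theta^{(i-1)}$. For $i=1$, condition~\eqref{eq:settled} is automatic. For $i\ge2$ we have $s-n_{i-1}\ge cT$. Lemmas~\ref{lem:concentration} and~\ref{lem:path}(c) then show that, w.h.p., almost all paths at time $s$ have
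\[
w_T\norm{\vartheta_s-\theta}^2\le Cw_TL^3(1+\pi T)/T\le C/L .
\]
In both cases, w.h.p.,
\[
\log\av{\one\{p_t\le L^4\}}_t\le-\tfrac12L^{7/4}+O(L^{3/2})\le-3L .
\]

Now consider paths with $p_t>L^4$. On $G\le CL$ they have $\norm{\xi_t}=O(L^{-3/2})$. If $i=1$, Lemma~\ref{lem:path}(b) from time $0$ gives $\norm{\vartheta_t-\theta}\le C(1+m)/p_t=O(L^{-2})$. If $i\ge2$, Lemma~\ref{lem:concentration} at time $t$ and Lemma~\ref{lem:path}(c) give $\norm{\vartheta_{n_i}-\theta}^2\le CL^3T^{-1/2}$ for almost all paths, w.h.p. Lemma~\ref{lem:path}(b) from time $n_i$ then gives $\norm{\vartheta_t-\theta}=O(L^{-2})$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:stationary}}
\begin{proof}
Write $\theta=\theta^{(0)}$. By (A1), at least $cT$ times $t\in[n_1/2,n_1)$ have $\norm{z_{t+1}}^2\ge\alpha/W$. Fix one of them and write $z=z_{t+1}$. It suffices to show that $\E\norm{\bar\zeta_{t+1}}^2\ge\pi T^{-o(1)}$.

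Let $\mathbf e\in\mathbb R^d$ be a unit vector. For a deterministic sequence $g$ and a symmetric set $\mathcal K$ of noise sequences,
\begin{equation}\label{eq:shift}
\Pr(\epsilon-g\in\mathcal K)=e^{-\norm g^2/2}\,\E\Big[\one_{\mathcal K}(\epsilon)\cosh\sum_kg_k^\top\epsilon_k\Big]\ge e^{-\norm g^2/2}\Pr(\epsilon\in\mathcal K).
\end{equation}

\textbf{(A) The posterior forgets.}
Let $L^2/\pi\le w\le t'\le n_1$ and $s=t'-w$. We claim that, w.h.p., almost all paths at time $t'$ have
\begin{equation}\label{eq:forget}
\omega_{t'-w,t'}\le T^{-3},\qquad\text{and hence}\qquad p_{t'}\le w+1 .
\end{equation}
By~\eqref{eq:first} and Lemma~\ref{lem:path}, every path has $U_s\le C(1+G)$. Put $\beta_*=\beta^{d\ell}$. By~\eqref{eq:evidence}, w.h.p.\ $M(s,t')\ge T^{-C}\beta_*^{N(s,t')}$ for all paths, and so
\[
Z(s,t')\ge T^{-C}(1-\pi+\pi\beta_*)^w .
\]
Markov's inequality applied to $(\beta_*/2)^{N(s,t')}$ gives
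\[
Q\big(N(s,t')<3L/a\big)\le T^C(1-\pi+\pi\beta_*/2)^w .
\]
The second bound divided by the first is at most $T^Ce^{-\beta_*\pi w/2}\le T^Ce^{-cL^2}$. Now~\eqref{eq:markov} proves the claim.

\textbf{(B) The case $\lambda\ge L^{1/100}$.}
Put $q=\exp(\lambda^{2/3})$. This is $T^{o(1)}$ and exceeds every fixed power of $L$. Let $w$ be the least multiple of $W$ with $w\ge q/\pi$, so that $w<t$. Call a path \emph{regular} if $p_t>1/(\pi q)$ and $\omega_{t-w,t}\le T^{-3}$.

Apply Lemma~\ref{lem:local} with window $\lfloor1/\pi\rfloor$, $\bar p=1/(\pi q)$, $m=0$ and $x=3\lambda$. Here $\Psi\ge c\lambda^{4/3}$, which dominates $Cx$. Combine this with~\eqref{eq:forget} and $T^{-3}\le\pi^3$. Outside an event of probability $O(\pi^3)$, the irregular paths have mass $O(\pi^3)$ and $G\le CL$.

We now push all regular paths in one direction. Put $H=\log L$ and $j_0=1/(\pi q^4)\ge1$. For $0\le i<w/W$, let $\Gamma_i$ be the sum of $z_kz_k^\top$ over the block $(t-(i+1)W,t-iW]$. For $k$ in this block, set
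\[
g_k=\psi_i\,(z^\top\Gamma_i^{-1}z_k)\,\mathbf e,\qquad\psi_i=\frac H{\sqrt{j_0+iW}},
\]
and set $g_k=0$ outside the blocks. The sum of $g_kz_k^\top$ over block $i$ is $\psi_i\mathbf ez^\top$. Moreover
\[
\norm g^2\le C\sum_i\psi_i^2\le CH^2\big(1+\log(1+w/j_0)\big)=o(\lambda^{3/4}).
\]
Let $E$ be the event that $G_t$, computed from $\epsilon-g$, is at most $CH$. By Lemma~\ref{lem:path}(d) and~\eqref{eq:shift}, $\Pr(E)\ge2e^{-\lambda^{3/4}}$. Remove the exceptional event above from $E$. The remaining probability is at least $e^{-\lambda^{3/4}}$.

On $E$, for $j\le w$,
\[
S_{t,j}=\Phi_j\,\mathbf ez^\top+O\big(H+\sqrt{Hj}\big),\qquad\Phi_j=\sum_{i:\,iW<j}\psi_i\ge\frac{Hj}{W\sqrt{j_0+j}} .
\]
Fix a regular path. In~\eqref{eq:abel} the terms $j>w$ have total weight $\omega_{t-w,t}\le T^{-3}$. They therefore contribute $o(1)$ both to $\xi_tP_t$ and to $\sum_jj\nu_j$. Define $Y=\sum_{j\le w}\nu_j\,j/\sqrt{j_0+j}$. Then
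\[
Y\ge\frac{p_t-1}{\sqrt{2w}}\ge c\sqrt{qj_0},\qquad\sum_{j\le w}\nu_j\sqrt j\le Y+\sqrt{j_0}\le2Y .
\]
Hence $\xi_tP_t=\Phi\,\mathbf ez^\top+o(HY)$ with $\Phi\ge HY/W$, uniformly over regular paths. By Lemma~\ref{lem:path}(a),
\[
\mathbf e^\top\xi_tz=\Phi\,z^\top P_t^{-1}z+o(HY/p_t)\ge cHY/p_t\ge cH/\sqrt w .
\]
By~\eqref{eq:first}, regular paths have $\norm{\vartheta_t-\theta}=O(T^{-3})$. Irregular paths contribute $O(\pi^3\sqrt L)=o(w^{-1/2})$ to $\bar\zeta_{t+1}$. So $\norm{\bar\zeta_{t+1}}\ge w^{-1/2}$ on $E$, and
\[
\E\norm{\bar\zeta_{t+1}}^2\ge e^{-\lambda^{3/4}}/w\ge\pi T^{-o(1)} .
\]

\textbf{(C) The case $\lambda<L^{1/100}$.}
Here we let the noise imitate a large shift. Put $m=\lceil L^{1/50}\rceil$, $H=L^{1/4}$, $s=t-2m$ and $\Delta=H\mathbf ez^\top$. Let $g_k=\Delta z_k$ on $(t-m,t]$ and $g_k=0$ elsewhere. Then $\delta_k=\theta_k'z_k+\epsilon_k'$ for $k\le t$, where $\theta'_k=\theta+\Delta\one\{k>t-m\}$ and $\epsilon'=\epsilon-g$. Primes will denote quantities computed from $\theta'$ and $\epsilon'$.

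Let $E$ be the event that $G_k'+\norm{\epsilon'_k}^2\le C\log L$ for all $s\le k\le t$. By a union bound and~\eqref{eq:shift}, $\Pr(E)\ge\frac12e^{-CmH^2}=T^{-o(1)}$. Remove from $E$ the event, of probability $O(T^{-3})$, on which the claim in (A) fails for $t'=s$ and $w=\lceil L^2/\pi\rceil$.

On $E$, every path has $\delta_k-\mu_{k-1}z_k=\iota_k'+O(\sqrt{\log L})$ and $\norm{\iota'_k}\le CH$ for $s<k\le t$. Therefore, uniformly over paths,
\begin{equation}\label{eq:fake}
\sum_{k=s+1}^t\log f_k(\delta_k)=-\tfrac12B'(s,t)+O\big(mH\sqrt{\log L}\big)=-\tfrac12B'(s,t)+o(H^2).
\end{equation}
Consider the paths with $p_s\le w+1$ that temper at every step of $(s,t]$. Their mass under $\av{\cdot}_s$ is at least $\pi^{2m}/2=e^{-o(H^2)}$. They have $p_{t-m}\le e^{-am}(w+1)+C\le C$. By Lemma~\ref{lem:path}(b), they satisfy $\norm{\iota'_k}\le C$ for $k\le t-m$, and $\norm{\iota'_{t-m+j}}\le CHe^{-aj}$ for $1\le j\le m$. So they have $B'(s,t)\le C_1H^2$ for a constant $C_1$.

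By~\eqref{eq:fake}, the paths with $B'(s,t)>(C_1+2)H^2$ have mass $o(1)$ at time $t$. By Lemma~\ref{lem:path}(c), all other paths have $\norm{\vartheta_t'-\theta-\Delta}\le CH/\sqrt m$. Every path has $\norm{\vartheta'_t}\le CH$ and $\norm{\xi'_t}=o(H)$. Thus $\bar\zeta_{t+1}=\Delta z+o(H)$ on $E$, and $\norm{\Delta z}\ge cH$. It follows that $\E\norm{\bar\zeta_{t+1}}^2\ge T^{-o(1)}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
By (A1), $\mathcal E_i(t)$ grows by at most $C$ per step and by at least $c$ in any $W$ steps. Whenever Lemma~\ref{lem:delay} applies at $t=k-1$, we have
\begin{equation}\label{eq:window}
\E\norm{\bar\zeta_k}^2=\norm{\Delta_iz_k}^2+O(1/L),\qquad\E D_k\ge\tfrac12\norm{\Delta_iz_k}^2-O(1/L).
\end{equation}
Indeed, w.h.p.\ almost all paths have $\zeta=-\Delta_iz_k+O(1/L)$ and $v_k=1+O(L^{-4})$, while the rest have $\norm\zeta\le C\sqrt L$. The first claim follows with Lemma~\ref{lem:convert}(a). The second follows from~\eqref{eq:dv} with $\mathbf y=-\Delta_iz_k$, together with $D_k\ge0$.

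\textbf{Part (ii).}
Let $\pi=T^{-r}$ and $\Psi_*=(2r-1)L^2/(2a)$. Then $\Psi_T=\Psi_*+O(L\log L)$, and Lemma~\ref{lem:global} gives
\[
\sum_{k\le T}\E D_k\le\kappa\Psi_*+O(L).
\]
Let the $i$th \emph{delay window} consist of the $k>n_i$ with $\mathcal E_i(k)\le2\Psi_T-L^{7/4}$. It has $O(L^2)$ elements, and the sum of $\norm{\Delta_iz_k}^2$ over it is $2\Psi_*+O(L^{7/4})$. By~\eqref{eq:window}, the delay windows contribute $2\kappa\Psi_*+O(L^{7/4})$ to $\Reg_T$. They also contribute at least $\kappa\Psi_*-O(L^{7/4})$ to $\sum_k\E D_k$. Hence
\begin{equation}\label{eq:rest}
\sum_{k\text{ outside the delay windows}}\E D_k=O(L^{7/4}).
\end{equation}
We convert~\eqref{eq:rest} to squared loss in two ranges.

First let $n_i<k\le n_i+L^6$ for some $0\le i\le\kappa$. With probability at least $1-L^{-20}$ we have $G_{k-1}\le C\log L$. Lemma~\ref{lem:convert}(a),(b) give $\E\norm{\bar\zeta_k}^2\le C(\log L)\E D_k+O(L^{-10})$.

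Next let $n_i+L^6<k\le n_{i+1}$. Use Lemma~\ref{lem:local} with $t=k-1$, $w=\lceil L^2\rceil$, $\bar p=L$, $m=0$ and $x=3L$. By Lemmas~\ref{lem:concentration} and~\ref{lem:path}(c), w.h.p.\ almost all paths at time $s$ have $w\norm{\vartheta_s-\theta^{(i)}}^2\le C/L$, so~\eqref{eq:settled} holds. Since $\Psi(w,L)\ge cL\log L$, w.h.p.\ almost all paths at time $k-1$ have $p_{k-1}>L$. Lemma~\ref{lem:convert}(c) gives $\E\norm{\bar\zeta_k}^2\le C\,\E D_k+O(T^{-3/2})$.

By~\eqref{eq:rest}, the steps outside the delay windows contribute $O(L^{7/4}\log L)$ to $\Reg_T$. This proves (ii).

\textbf{Part (iii).}
The lower bound is Lemma~\ref{lem:stationary}. For $\pi\le1/2$, Lemmas~\ref{lem:convert}(a),(b) and~\ref{lem:global} give $\Reg_T\le CL\sum_k\E D_k+o(1)\le CL(\pi T+L^2)$. For $\pi>1/2$, Lemma~\ref{lem:convert}(a) gives $\Reg_T\le CT$.

\textbf{Part (i).}
The upper bound is (ii) with $r=1$. For the lower bound, fix $\eta\in(0,1/2)$ and consider three ranges.
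\begin{itemize}
\item If $\pi\ge T^{-1+\eta}$, then $\Reg_T\ge T^{\eta-o(1)}$ by (iii).
\item If $T^{-\kappa-1}\le\pi<T^{-1+\eta}$, the quantity $y$ in $\Psi_T$ is at least $(1-\eta)L-O(\log L)$. So $2\Psi_T-L^{7/4}\ge(1-2\eta)L^2/a$. Sum~\eqref{eq:window} over the $k>n_i$ with $\mathcal E_i(k)\le(1-2\eta)L^2/a$, and over all $i$. This gives $\Reg_T\ge(1-2\eta)\kappa L^2/a-O(L)$.
\item If $\pi<T^{-\kappa-1}$, then $y=L-O(\log L)$ and $\log(1/(\pi w_T))\ge\kappa L$. So $2\Psi_T-L^{7/4}\ge\kappa L^2/a$. Summing~\eqref{eq:window} over the $k>n_1$ with $\mathcal E_1(k)\le\kappa L^2/a$ gives $\Reg_T\ge\kappa L^2/a-O(L)$.
\end{itemize}
Each bound is uniform over its range. Letting $\eta\to0$ proves (i).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cascade}}
\begin{proof}
Put $t_i=n_i+\lceil L^4\rceil$. By Lemma~\ref{lem:concentration}, w.h.p.\ almost all paths at time $T$ have $B(0,T)\le CL^3$. For such a path, Lemma~\ref{lem:path}(c) gives $\vartheta_{n_i}=\theta^{(i-1)}+o(1)$ and $\vartheta_{t_i}=\theta^{(i)}+o(1)$. Lemma~\ref{lem:path}(b) then gives $\norm{\Delta_i}\le o(1)+CL^4/p_{t_i}$. So $p_{t_i}\le L^5$ for every $i$.

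Let $A_i$ be the event in the proof of Lemma~\ref{lem:prior} for $t=t_i$, $\bar p=L^5$ and $w=\lfloor T/L\rfloor$. There $J=L/a-O(\log L)$ and $\Psi=L^2/(2a)+O(L\log L)$. We have shown that w.h.p.\ almost all paths lie in $A_1\cap\dots\cap A_\kappa$. On $A_i$,
\begin{equation}\label{eq:countlow}
N(n_i-T^u,t_i)\ge uL/a-O(\log L).
\end{equation}

For the matching upper bound, take $0<\eta<\min\{1-u,1/2\}$. Put $I=(n_i-T^u,n_i+T^u]$, $J_0=\lceil uL/a\rceil$ and $J_1=\lceil(u+\eta)L/a\rceil\le J$. Let $F$ be the event that $I$ contains at least $J_1$ temperings. We claim that on $F\cap A_i$ there are distinct tempering times $k_0,\dots,k_{J-1}$ with
\[
k_j\in I\quad(J_0\le j<J_1),\qquad k_j\in(t_i-l_j,t_i]\quad(\text{all other }j).
\]
Start from the $J$ most recent temperings at or before $t_i$, in decreasing order. If $k_{J_1-1}\in I$, they have the required property. Otherwise no $k_j$ with $j\ge J_1$ lies in $I$. We may then replace $k_{J_0},\dots,k_{J_1-1}$ by distinct temperings in $I\setminus\{k_0,\dots,k_{J_0-1}\}$, which exist on $F$. This proves the claim.

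In the union bound~\eqref{eq:union}, the factors with $J_0\le j<J_1$ may therefore be replaced by $3\pi T^u$. This multiplies the bound by at most
\[
\exp\Big(-a\sum_{j=J_0}^{J_1-1}(j-J_0)\Big)=\exp\Big(-\frac{\eta^2L^2}{2a}+O(L)\Big).
\]
The events attached to different shifts depend on disjoint sets of indicators. Hence
\[
Q(F\cap A_1\cap\dots\cap A_\kappa)\le\exp\Big(-(\kappa+\eta^2)\frac{L^2}{2a}+O(L\log L)\Big).
\]
By Lemma~\ref{lem:global}, w.h.p.\ $\log Z(0,T)\ge-\kappa L^2/(2a)-O(L)$. By~\eqref{eq:markov}, w.h.p.\ almost all paths lie outside $F$, so that $N(n_i-T^u,n_i+T^u)\le(u+\eta)L/a$.

The same bound with $\eta$ in place of $u$ gives $N(n_i,t_i)\le2\eta L/a$. Together with~\eqref{eq:countlow}, these yield
\[
(u-3\eta)L/a\le N(n_i-T^u,n_i)\le(u+\eta)L/a,\qquad N(n_i,n_i+T^u)\le4\eta L/a .
\]
Since $\eta$ is arbitrarily small, the theorem follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:burst}}
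\begin{proof}
Regard the posterior as a law on triggers. Then~\eqref{eq:markov} holds for events determined by $\chi_{s+1},\dots,\chi_t$. Let $r\ge1$.

The path with triggers exactly at the times $n_i-J+1$, $1\le i\le\kappa$, has prior mass at least $T^{-r\kappa}/4$. It has $\kappa J$ temperings and satisfies $p_{n_i}\le e^{-aJ}(T+1)+C\le C$. Applying~\eqref{eq:evidence} on each segment gives $\log M(0,T)\ge-C(L+G)$. Hence $\sum_k\E D_k=O(L)$.

Let $w=J+\lceil L\rceil$, $t\ge w$ and $s=t-w$. Apply~\eqref{eq:square} to the pure-noise data with zero prior mean, for which the estimate is $\xi_k$. W.h.p., every path satisfies
\[
\sum_{k=s+1}^t\frac{\norm{\epsilon_k-\xi_{k-1}z_k}^2}{v_k}\le CG_s+\sum_{k=s+1}^t\norm{\epsilon_k}^2\le CL .
\]
The actual innovation is $\delta_k-\mu_{k-1}z_k=\iota_k+\epsilon_k-\xi_{k-1}z_k$, and both $\norm{\iota_k}$ and $v_k$ are bounded. So w.h.p.\ every path has $M(s,t)\ge T^{-C_2}$, where $C_2$ does not depend on $r$.

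Let $r\ge r_0=C_2+7$. By~\eqref{eq:markov}, w.h.p.\ the posterior probability at time $t$ of a trigger in $(s,t]$ is at most $wT^{3+C_2-r}\le T^{-3}$. Without such a trigger, $c_k=0$ for $s+J\le k\le t$, and so $p_t>L$. Lemma~\ref{lem:convert}(c) thus applies to every $k>w$. Lemma~\ref{lem:convert}(a) bounds each of the first $w$ terms by a constant. The regret is at most $C\sum_k\E D_k+Cw+o(1)=O(L)$.
\end{proof}

\section{Discussions}
\subsection{The Comparator in Hindsight}\label{app:comparator}
Let $\mathcal G_\kappa$ be the class of decoder sequences with at most $\kappa$ changepoints. Since $\hat\delta_k$ is independent of $\epsilon_k$, the expected regret against $\mathcal G_\kappa$ equals $\Reg_T+\E X$, where
\[
X=\sum_k\norm{\epsilon_k}^2-\min_{\theta'\in\mathcal G_\kappa}\sum_k\norm{\delta_k-\theta'_kz_k}^2\ge0 .
\]
Fix the changepoints of the comparator. Its possible signals and the true signal lie in one subspace of dimension at most $(2\kappa+1)d\ell$. Its gain over the truth is at most the squared norm of the projection of $\epsilon$ onto that subspace. So $X/\sigma^2$ is bounded by the maximum of at most $T^\kappa$ chi-square variables with boundedly many degrees of freedom. A union bound gives $\E X=O(\log T)$. Theorems~\ref{thm:main} and~\ref{thm:burst} therefore hold for this notion of regret as well.

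\begin{thebibliography}{99}
\bibitem{adams} R.~P. Adams and D.~J.~C. MacKay, ``Bayesian online changepoint detection,'' arXiv:0710.3742, 2007.
\bibitem{fearnhead} P.~Fearnhead and Z.~Liu, ``On-line inference for multiple changepoint problems,'' \emph{J. R. Stat. Soc. B}, vol.~69, 2007.
\bibitem{li} A.~Li, A.~Boyd, P.~Smyth, and S.~Mandt, ``Detecting and adapting to irregular distribution shifts in Bayesian online learning,'' in \emph{NeurIPS}, 2021.
\bibitem{arcade} R.~D. Yadav, A.~Das, H.~Song, S.~Kaski, and W.~Pan, ``ARCADE: Adaptive robot control with online changepoint-aware Bayesian dynamics learning,'' arXiv:2512.14331, 2025.
\bibitem{willems} F.~M.~J. Willems, ``Coding for a binary independent piecewise-identically-distributed source,'' \emph{IEEE Trans. Inf. Theory}, vol.~42, 1996.
\bibitem{shamir} G.~I. Shamir and N.~Merhav, ``Low-complexity sequential lossless coding for piecewise-stationary memoryless sources,'' \emph{IEEE Trans. Inf. Theory}, vol.~45, 1999.
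\bibitem{merhav} N.~Merhav, ``On the minimum description length principle for sources with piecewise constant parameters,'' \emph{IEEE Trans. Inf. Theory}, vol.~39, 1993.
\bibitem{gafni} T.~Gafni, G.~Iyengar, and A.~Zeevi, ``The cost of learning under multiple change points,'' arXiv:2602.11406, 2026.
\bibitem{hazan} E.~Hazan and C.~Seshadhri, ``Efficient learning algorithms for changing environments,'' in \emph{ICML}, 2009.
\bibitem{gyorgy} A.~Gy\"orgy, T.~Linder, and G.~Lugosi, ``Efficient tracking of large classes of experts,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, 2012.
\bibitem{kulhavy} R.~Kulhav\'y and M.~B. Zarrop, ``On a general concept of forgetting,'' \emph{Int. J. Control}, vol.~58, 1993.
\bibitem{bone} G.~Duran-Martin, L.~S\'anchez-Betancourt, A.~Y. Shestopaloff, and K.~Murphy, ``A unifying framework for generalised Bayesian online learning in non-stationary environments,'' arXiv:2411.10153, 2024.
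\bibitem{jacobsen} A.~Jacobsen and A.~Cutkosky, ``Online linear regression in dynamic environments via discounting,'' in \emph{ICML}, 2024.
\bibitem{wang} Y.~Wang, Y.~Goude, and Q.~Yao, ``Hedging memory horizons for non-stationary prediction via online aggregation,'' arXiv:2605.06541, 2026.
\bibitem{bagel} Z.~Yang, P.~Fearnhead, and D.~Grose, ``Bagel: A fast Bayesian online changepoint detection algorithm for linear models via posterior merging,'' arXiv:2611.03230, 2026.
\bibitem{duran} G.~Duran-Martin, ``A predictive view on streaming hidden Markov models,'' arXiv:2604.09208, 2026.
\bibitem{dumas} V.~Dumas, F.~Guillemin, and P.~Robert, ``A Markovian analysis of additive-increase multiplicative-decrease algorithms,'' \emph{Adv. Appl. Probab.}, vol.~34, 2002.
\bibitem{bertoin} J.~Bertoin, P.~Biane, and M.~Yor, ``Poissonian exponential functionals, $q$-series, $q$-integrals, and the moment problem for log-normal distributions,'' in \emph{Seminar on Stochastic Analysis, Random Fields and Applications IV}, Birkh\"auser, 2004.
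\bibitem{debruijn} N.~G. de~Bruijn, ``On Mahler's partition problem,'' \emph{Indag. Math.}, vol.~10, 1948.
\bibitem{zhang} T.~Zhang, ``From $\varepsilon$-entropy to KL-entropy: Analysis of minimum information complexity density estimation,'' \emph{Ann. Statist.}, vol.~34, 2006.
\bibitem{lai} T.~L. Lai, ``Information bounds and quick detection of parameter changes in stochastic systems,'' \emph{IEEE Trans. Inf. Theory}, vol.~44, 1998.
\bibitem{koolen} W.~M. Koolen and S.~de~Rooij, ``Universal codes from switching strategies,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, 2013.
\end{thebibliography}

\end{document}
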